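# What Interference Can Hide: Sharp Limits for Linear Contextual Bandits Without Clipping

Claude

*Autonomous unpublished manuscript*

## Abstract

Interference changes how much a decision rule reveals about its own payoffs. We determine how much can be hidden in the linear contextual bandit model of Xu, Lu and Song (2024), when contexts are uniform on the unit sphere of $\mathbb R^d$ and the known network may be built from them. Let $k=d-1\ge2$. On every admissible network, a typical deterministic rule applied to $n$ units collects information of order at least $n^{1-1/k}$ about the decision boundary and $n^{1-3/k}$ about the size of the treatment effect. One explicit network attains both orders, up to constants, for every rule. Hence least squares from a single large round is consistent on every network exactly when $d\ge5$.

We then let round sizes grow like the power $\rho$ of the total number of units $N$. Up to logarithms, the optimal parameter-averaged regret on the worst network is $N^{\min\{1/3,\rho/k\}}$, and Thompson sampling attains it without clipping. Under a feasible regret budget $B$, the optimal estimation error is $(B+N^{1-3\rho/k})^{-1/2}$, again up to logarithms.

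## 1 Introduction

A contextual bandit with diverse contexts can learn without deliberate exploration. Different units receive different arms, and their rewards identify the payoff model. Interference can remove this source of information, because each reward mixes the payoffs of several units.

Consider ad lines that compete for the same audience, so that each earns according to its advantage over its closest rivals. A deterministic rule treats close rivals alike, and the effect of the treatment cancels. Only rivals on opposite sides of the decision boundary are informative, and for them the effect is nearly zero.

Xu, Lu and Song (2024) model interference by a known signed matrix with unit diagonal and bounded row and column sums. In their MovieLens study, this matrix is computed from the contexts. Their algorithms force exploration through a clipping step. They state root-$N$ normality of least squares (their Theorem 4.3) and regret $O(\sqrt N\log N)$ (their Theorem 4.5). We ask how much is learned without clipping, and how far these guarantees can be improved.

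There are two obstacles. **First**, the network can combine distant units with weights of either sign, so a lower bound on information must exclude every possible cancellation. **Second**, we do not let the network depend on the unknown parameter. A matching example must therefore hide all decision rules at once.

Our contributions are the following.

- We find the least information that a typical deterministic rule collects, up to constants (Theorems 4.1 and 4.2). Although the model is parametric, the exponents depend on the dimension.
- We find the optimal parameter-averaged regret up to logarithms (Theorem 4.4). For geometrically growing rounds it is $N^{1/\max\{3,d-1\}}$.
- We find the trade-off between regret and estimation up to logarithms (Theorem 4.5). If rounds grow polynomially in $N$, no policy guarantees both sublinear regret and root-$N$ estimation.

## 2 Related Work

### 2.1 Interference in a Single Stage

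A deterministic rule is a regression discontinuity design. Auerbach, Cai and Rafi (2024) study such designs with linear-in-means spillovers along a scalar running variable. They show that the estimand depends on the ratio of the spillover radius to the bandwidth. Here the estimand is fixed, and we bound its Fisher information over all admissible networks.

### 2.2 Bandits With and Without Interference

Without interference, margin and diversity conditions give logarithmic regret (Goldenshluger and Zeevi, 2013), even for the greedy policy (Bastani, Bayati and Khosravi, 2021). With interference, the closest work is Xu, Lu and Song (2024), which contains no lower bounds. Jamshidi, Shahverdikondori and Kiyavash (2025) and Wang et al. (2026) prove network-dependent lower bounds for a fixed population without contexts.

Regret–estimation trade-offs were established by Simchi-Levi and Wang (2023), and extended to finitely many exposure arms by Zhang and Wang (2024). To our knowledge, no earlier work quantifies how much of the information supplied by diverse contexts survives interference.

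### 2.3 Geometric Discrepancy and Other Borrowed Ideas

The exponent $1-1/k$ is that of spanning trees with low crossing number (Chazelle and Welzl, 1989) and of squared halfspace discrepancy (Alexander, 1990). The exponent $1-3/k$ has a counterpart in the approximation of zonoids (Bourgain, Lindenstrauss and Milman, 1989; Matoušek, 1996). These results suggested our rates. Their lower bounds concern a worst or mean-square hyperplane. We need a bound for most hyperplanes, after minimizing over nuisance parameters that may change with the hyperplane.

We obtain it from a rank argument and a covering iteration of the kind used for porous sets. Our construction borrows the Lipschitz "minimal radius" of stochastic homogenization (Gloria, Neukamm and Otto, 2020). The use of action variance as a source of information follows action-centered bandits (Greenewald et al., 2017).

## 3 Problem Formulation

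Fix $d\ge3$ and put $k=d-1$. Let $\mathbb S$ be the unit sphere of $\mathbb R^d$ and $\mu$ its uniform law. Round $t\le T$ has a deterministic number $N_t$ of units. Write
$$\bar N_t=\sum_{s\le t}N_s,\qquad N=\bar N_T\ge3,\qquad n=\max_tN_t .$$
The learner sees contexts $X_t\in\mathbb R^{N_t\times d}$ and a matrix $W_t$, chooses $A_t\in\{\pm1\}^{N_t}$, and observes
$$R_t=W_t\{X_tb+\operatorname{diag}(A_t)X_t\theta\}+\epsilon_t=:\widetilde X_t\beta+\epsilon_t,\qquad \beta=(b,\theta).$$
The noise coordinates are independent standard normals. This is the two-arm model of Xu, Lu and Song with $b=(\beta_0+\beta_1)/2$ and $\theta=(\beta_1-\beta_0)/2$.

Index all units by $j\le N$, stack their contexts $x_j$ into $X$, and let $W$ be block diagonal with blocks $W_t$. The interference weight of unit $j$ is $\omega_j=\sum_iW_{ij}$. We set $\operatorname{sgn}0=1$.

### 3.1 Offline Rules

For $z\in\mathbb S$, the rule $\pi_z$ plays $A_j=\operatorname{sgn}(\omega_j)\operatorname{sgn}(x_j^\top z)$. The optimal rule is $\pi_\vartheta$, where $\vartheta=\theta/|\theta|$.

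For $u=(v,w)\in\mathbb R^{2d}$, the Gram matrix of an assignment $A$ has quadratic form
$$G_A(u)=\big|W\{Xv+\operatorname{diag}(A)Xw\}\big|^2 .$$
Write $G_z$ when $A$ follows $\pi_z$. The information about $\theta$, with $b$ unknown, is the quadratic form
$$I_z(w)=\min_vG_z(v,w).$$
We measure it using
$$\|w\|_{z,s}^2=|P_zw|^2+s^2(z^\top w)^2,\qquad P_z=I-zz^\top .$$
At $z=\vartheta$, the first component moves the decision boundary and the second changes the size of the effect.

### 3.2 Online Algorithm

Let $\mathcal M$ be the set of units whose action differs from that of $\pi_\vartheta$. The regret is
$$\operatorname{Reg}(\beta)=2\,\mathbb E_\beta\sum_{j\in\mathcal M}|\omega_j|\,|x_j^\top\theta| .$$
Let $\Theta=\{b\in[-1,1]^d,\ 1\le|\theta|\le2\}$. Let $\nu$ be the law on $\Theta$ under which $b$, $|\theta|$ and $\vartheta$ are independent and uniform, and put $\overline{\operatorname{Reg}}=\int\operatorname{Reg}\,d\nu$.

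Our upper bounds use the LinTSWI algorithm of Xu, Lu and Song with its clipping step deleted.

> **Algorithm 1** (input: burn-in size $B\le N$). Define
> $$V_t=I+\sum_{s\le t}\widetilde X_s^\top\widetilde X_s,\qquad \widehat\beta_t=V_t^{-1}\sum_{s\le t}\widetilde X_s^\top R_s .$$
> 1. Use independent fair coins through the first round $T_0$ with $\bar N_{T_0}\ge B$.
> 2. In each later round $t$, every unit $j$ independently draws $(\widetilde b,\widetilde\theta)\sim\mathcal N(\widehat\beta_{t-1},V_{t-1}^{-1})$ and plays $\operatorname{sgn}(\omega_j)\operatorname{sgn}(x_j^\top\widetilde\theta)$.

## 4 Theory

**Assumption 1.** (Contexts and Boundedness)

a. The contexts are i.i.d. with law $\mu$.

b. Each $W_t$ has unit diagonal, entries in $[-1,1]$, and absolute row and column sums at most $L$.

c. Each $W_t$ is a function of $X_t$ and fresh independent randomness. The function does not involve $\beta$.

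**Assumption 2.** (Round Sizes) For some $\rho\in[0,1]$ and $K\ge1$, we have $N_1\le K$ and $K^{-1}\bar N_{t-1}^{\rho}\le N_t\le K\bar N_{t-1}^{\rho}$ for $t\ge2$.

A *network* is a sequence of functions as in Assumption 1, which holds throughout. The boundedness and margin assumptions of Xu, Lu and Song then hold uniformly on $\Theta$, with margin exponent one. Assumption 2 is used only in Sections 4.3 and 4.4. It ranges from bounded rounds ($\rho=0$) to geometrically growing rounds ($\rho=1$).

Positive constants $c,C$ depend only on $d,L,K$ and may change between occurrences. Subscripted constants stay fixed. All proofs are in the Appendix.

### 4.1 Information on Every Network

**Theorem 4.1.** Take any network and any round sizes, and let $z\sim\mu$ be independent of $(X,W)$. For every $r\ge C\log N/N$,
$$\mathbb P\Big\{I_z(w)\ge c_0Nr\|w\|_{z,r}^2\ \text{ for all }w\in\mathbb R^d\Big\}\ge1-Crn^{1/k}.$$

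**Remark.** Without interference, $Nr\|w\|^2_{z,r}$ is the order of the information carried by the units within distance $r$ of the boundary. Thus every network reveals as much as a regression discontinuity design with bandwidth of order $n^{-1/k}$.

### 4.2 A Network That Attains the Bound

For $a\in\{1,3\}$, write $J_a=\sum_tN_t^{1-a/k}$.

**Theorem 4.2.** There are a constant $L_0(d)$, a vector $v_0\in\mathbb R^d$ and a network $\mathcal W^\circ$ with $L=L_0(d)$ such that, for any round sizes:

1. Every interference weight is at least $1$.
2. Under independent fair coins, $\mathbb EG_A(u)\ge cN|u|^2$ for all $u$.
3. For every $z\in\mathbb S$ and $w\in\mathbb R^d$,
$$\mathbb EI_z(w)\le\mathbb EG_z\big((z^\top w)v_0,\,w\big)\le C\big\{J_1|P_zw|^2+J_3(z^\top w)^2\big\}.$$

**Remark.** On $\mathcal W^\circ$, a unit earns its payoff relative to a linear fit through nearby units, plus a positive share of a population average. By parts 1 and 2, every decision matters and randomization identifies all of $\beta$.

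**Corollary 4.3.** Apply $\pi_z$ in $T$ rounds of $n$ units, and let $\widehat\theta$ be the least squares estimator. On every network, with $z\sim\mu$ and $nT\to\infty$,
$$|P_z(\widehat\theta-\theta)|^2=O_P\Big(\frac1{Tn^{1-1/k}}\Big),\qquad |z^\top(\widehat\theta-\theta)|^2=O_P\Big(\frac1{Tn^{1-3/k}}\Big).$$
On $\mathcal W^\circ$, neither $O_P$ can be replaced by $o_P$. In particular, for fixed $T$ and $n\to\infty$, least squares is consistent on every network if and only if $d\ge5$. For $d\le4$, fixed $T$ and any fixed $z$, no estimator is consistent on $\mathcal W^\circ$.

**Remark.** Xu, Lu and Song allow either $T$ or the round size to diverge. Without exploration, these two limits behave differently. For $d=3$, larger rounds can even give less information about the effect size.

### 4.3 Regret Bound

Put $\alpha=\min\{1/3,\rho/k\}$.

**Theorem 4.4.** Suppose Assumption 2 holds.

1. On $\mathcal W^\circ$, every policy has $\overline{\operatorname{Reg}}\ge cN^\alpha$.
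2. On every network, Algorithm 1 with $\log^3N\le B\le N$ has $\overline{\operatorname{Reg}}\le C(B+N^\alpha\log^7N)$.

**Remark.** With $B=\log^3N$, the exponent $1/2$ is lowered to $\alpha$, and it cannot be lowered further. For the same contexts without interference, polylogarithmic regret is possible. The lower bound uses a single network that knows nothing about $\beta$.

### 4.4 Statistical Inference on $\theta$

**Theorem 4.5.** Suppose Assumption 2 holds, so that $J_3\le C(1+N^{1-3\rho/k})\log N$. The probabilities below are taken with $\beta\sim\nu$.

1. On $\mathcal W^\circ$, every policy and every estimator satisfy
$$\mathbb P\Big\{|\widehat\theta-\theta|\ge c\big(1+J_3+\overline{\operatorname{Reg}}\big)^{-1/2}\Big\}\ge\frac13 .$$
Moreover, for each $\beta\in\Theta$,
$$\mathbb E_\beta\,\lambda_{\min}\Big(\sum_t\widetilde X_t^\top\widetilde X_t\Big)\le C\{J_3+\operatorname{Reg}(\beta)\}.\tag{1}$$
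2. On every network, Algorithm 1 with $\log^3N\le B\le N$ satisfies
$$\mathbb P\Big\{|\widehat\theta_T-\theta|\le C\big(B+N^{1-3\rho/k}\big)^{-1/2}\log^4N\Big\}\ge1-\frac C{\log N}.$$

**Remark.** For every regret budget of order $B\ge N^\alpha\log^7N$, the two error bounds match up to logarithms. If $\rho>0$, no policy on $\mathcal W^\circ$ has both sublinear regret and a root-$N$ consistent estimator throughout $\Theta$. The normality theorem of Xu, Lu and Song therefore needs invertibility of its limiting Gram matrix as a separate condition, even for these highly diverse contexts.

Inequality (1) also gives the cost of clipping. Their clipping assumption requires $\lambda_{\min}\ge cNp$, with a rate $p$ of order at least $N^{-1/2}$. When $k<6\rho$, this forces regret at least $c\sqrt N$ at every $\beta\in\Theta$ for large $N$. In that range, their regret bound cannot be improved by more than its logarithm unless clipping is relaxed.

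## 5 Summary

A bounded network can hide everything about the treatment effect except what is seen within distance $n^{-1/(d-1)}$ of the decision boundary. For a typical boundary, it can hide no more. This scale determines the consistency threshold, the average regret and the cost of estimation.

Our results concern two arms, spherical contexts and fixed $d\ge3$. We have not optimized the dependence of the constants on $d$, or the logarithms in the online bounds. The hard network uses negative entries, and we do not determine the rates for nonnegative networks.

# Appendix

## A Preliminaries

Distances are Euclidean, and a cap of radius $s\le1$ has measure of order $s^k$. Define belts and wedges by
$$\mathcal B(z,s)=\{x\in\mathbb S:|x^\top z|\le s\},\qquad \mathcal V(z,y)=\{x\in\mathbb S:\operatorname{sgn}x^\top z\ne\operatorname{sgn}x^\top y\}.$$
Then $\mathcal V(z,y)\subset\mathcal B(z,|z-y|)$, and
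$$\mu(\mathcal B(z,s))\le Cs,\qquad (x^\top w)^2\le2\|w\|_{z,s}^2\ \text{ on }\mathcal B(z,s).\tag{2}$$
The measure bound also holds on the unit sphere of $\mathbb R^k$, since $k\ge2$.

If $z$ and $y$ make an angle $\gamma$, then
$$\mu\big(\mathcal B(z,s)\cap\mathcal B(y,s)\big)\le\frac{Cs^2}{\min_\pm|z\pm y|},\tag{3}$$
$$\int_{\mathcal V(z,y)}(x^\top w)^2d\mu\ge c\gamma\|w\|_{z,\gamma}^2 .\tag{4}$$

For (3), we may assume $s\le1/2$. Write $y=z\cos\gamma+e\sin\gamma$ with $e\perp z$. On the intersection, $|x^\top e|\le2s/\sin\gamma$. Condition on $x^\top z$, apply the belt bound in $z^\perp$, and use $\sin\gamma=|z-y||z+y|/2$.

For (4), choose coordinates $x=(\varrho\cos\phi,\varrho\sin\phi,x_\perp)$ in which $z=e_2$ and the wedge is $\phi\in[0,\gamma]$ modulo $\pi$. The integral equals
$$\frac{\gamma|w_\perp|^2}{\pi d}+\frac2{\pi d}\int_0^\gamma(w_1\cos\phi+w_2\sin\phi)^2d\phi\ \ge\ c\gamma\big(|w_\perp|^2+w_1^2+\gamma^2w_2^2\big).$$

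Assumption 1 gives $\|W\|_{\rm op}\le L$. Hence, for any two assignments,
$$G_A(u)\le2G_{A'}(u)+8L^2\sum_{j:A_j\ne A'_j}(x_j^\top w)^2 .\tag{5}$$

Under Assumption 2, we have $\bar N_t\le(1+K)\bar N_{t-1}$ for $t\ge2$, as well as $N_t\ge c\bar N_t^\rho$ and $n\le KN^\rho$. Comparing sums with integrals gives
$$\sum_{t\ge2}\frac{N_t}{\bar N_{t-1}}\le C\log N,\qquad J_1\le CN^{1-\rho/k},\qquad J_3\le C(1+N^{1-3\rho/k})\log N.\tag{6}$$

## B Proof of Theorem 4.1: Information on Every Network

We may assume $r\le1/10$. Put $M=2d+1$ and $\tau=1/(4d)$. Given $(X,W)$, call $z$ *weak* if some $(v,w)$ satisfies
$$G_z(v,w)<c_0Nr\|w\|_{z,r}^2.$$
Such a witness has $w\neq0$. We will show that $M$ nearby weak rules produce a signal on a thin belt that the network almost annihilates, and that this is impossible for most belts.

**Step 1: Distinct boundaries do not cancel.**

**Lemma B.1.** Let $s\le1/10$. Suppose $z_1,\dots,z_M\in\mathbb S$ have pairwise distances in $[\tau s,2s]$ and lie within $2s$ of $\varphi\in\mathbb S$. Suppose $\sum_lw_l=0$, and put
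$$g(x)=\sum_l\operatorname{sgn}(x^\top z_l)\,x^\top w_l,\qquad a=\max_l\|w_l\|_{z_l,s}.$$
Then $g=0$ outside $\mathcal B(\varphi,2s)$, $|g|\le Ca$, and $\mu\{|g|\ge ca\}\ge cs$.

*Proof.* Outside the belt all signs agree, so $g=0$. Inside it $|x^\top z_l|\le4s$, so $|g|\le Ca$.

Suppose the maximum defining $a$ is attained at $l=1$. Write $x=(y+\zeta z_1)/\sqrt{1+\zeta^2}$. Under $\mu$, the vector $y$ is uniform on the unit sphere of $z_1^\perp$. It is independent of $\zeta$, whose density is at least $c$ on $[-1,1]$.

For $l\ge2$ we have $|P_{z_1}z_l|\ge\tau s/2$. By the belt bound in $z_1^\perp$ and a union bound, there is a constant $\eta\in(0,1)$ such that, with probability at least $1/2$,
$$|y^\top w_1|\ge\eta|P_{z_1}w_1|,\qquad |y^\top z_l|>\zeta_0:=\eta\tau s/4\quad(l\ge2).$$

Fix such a $y$. For $|\zeta|\le\zeta_0$, only the first sign changes. Thus $\sqrt{1+\zeta^2}\,g(x)$ equals an affine function $p_+(\zeta)$ on $(0,\zeta_0]$ and an affine function $p_-(\zeta)$ on $[-\zeta_0,0)$, where
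$$p_+-p_-=2(y^\top w_1+\zeta z_1^\top w_1).$$
One of these functions, call it $p$, satisfies
$$|p(0)|+\zeta_0|p'|\ge|y^\top w_1|+\zeta_0|z_1^\top w_1|\ge ca .$$
The larger endpoint value of $|p|$ on its interval is at least $ca/3$. So $|p|\ge ca/6$ on the adjacent quarter of that interval. Integrating over $y$ proves the claim. ∎

**Step 2: Most thin belts contain little interference.**

Belts and the sets $\{|g|\ge t\}$ are Boolean combinations of boundedly many halfspaces, so they form a class of VC dimension at most $C$. By the relative deviation inequality (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1), with probability at least $1-1/N$ every set $E$ in this class satisfies
$$\tfrac12N\mu(E)-C\log N\le\#\{j:x_j\in E\}\le2N\mu(E)+C\log N.\tag{7}$$

Let $\Delta_i$ be the minimum of $1$ and all $|x_i\pm x_j|$ over other units $j$ in the same round. Put $\Gamma=N^{-1}\sum_i\Delta_i^{-1}\ge1$. Since $\mathbb P(\Delta_i<t)\le Cnt^k$ and $k\ge2$,
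$$\mathbb E\Gamma\le\int_0^\infty\min\{1,Cny^{-k}\}\,dy\le Cn^{1/k}.\tag{8}$$
Define the interference inside a belt by
$$\ell(\varphi,s)=\sum_{i\ne j}|W_{ij}|\,\mathbf 1\{x_i,x_j\in\mathcal B(\varphi,2s)\}.$$
By (3) and the row sum bound, $\int\ell(\varphi,s)\,d\mu(\varphi)\le CNs^2\Gamma$. Call $\varphi$ *clean at scale $s$* if $\ell(\varphi,s)\le c_1Ns$, where $c_1$ is chosen below. Markov's inequality gives
$$\mu\{\varphi\text{ is not clean at scale }s\}\le Cs\Gamma.\tag{9}$$

**Step 3: Few weak rules lie near a clean belt.**

Assume (7) and let $r\le s\le1/10$. We claim that no $M$ weak points satisfy the distance conditions of Lemma B.1 with a clean $\varphi$.

Suppose they do. Their witnesses $(v_l,w_l)$ are $2d+1$ vectors in $\mathbb R^{2d}$. Multiply them by scalars, not all zero, so that they sum to zero. Define $g$ and $a>0$ as in the lemma. Then $G_{z_l}(v_l,w_l)\le c_0Nsa^2$ for every $l$.

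Let $\mathbf g_j=\operatorname{sgn}(\omega_j)g(x_j)$. Since $\sum_lv_l=0$, the triangle inequality gives
$$|W\mathbf g|\le Ma\sqrt{c_0Ns}.\tag{10}$$

Let $\mathcal J$ be the set of units in $\mathcal B(\varphi,2s)$. The vector $\mathbf g$ is supported on $\mathcal J$. Using $W_{ii}=1$, the lemma, (7) and $Ns\ge C\log N$, we obtain $|\mathcal J|\le CNs$ and
$$\sum_{i\in\mathcal J}|(W\mathbf g)_i|\ge\sum_{i\in\mathcal J}|g(x_i)|-Ca\,\ell(\varphi,s)\ge(c-Cc_1)aNs .$$
Choose $c_1$ small. By Cauchy–Schwarz, $|W\mathbf g|\ge ca\sqrt{Ns}$. This contradicts (10) once $c_0$ is small.

**Step 4: Iterate over scales.**

Continue to assume (7). Let $\mathcal P(s)$ be the largest size of an $s$-separated set of weak points. For $r\le s\le1/10$, take such a largest set $Z$ and any $\tau s$-separated set $Z'$ of weak points. Every point of $Z'$ is within $s$ of some $z\in Z$. There are two cases.

- The open cap of radius $s/2$ about $z$ contains a clean point. By Step 3, at most $2d$ points of $Z'$ lie within $s$ of $z$.
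- That cap contains no clean point. These caps are disjoint, so (9) allows at most $C\Gamma s^{1-k}$ such $z$. By a volume comparison, each accounts for at most $C$ points of $Z'$.

Therefore $\mathcal P(\tau s)\le2d\,\mathcal P(s)+C\Gamma s^{1-k}$. As $2d\tau^{k-1}\le1/2$,
$$(\tau s)^{k-1}\mathcal P(\tau s)\le\tfrac12s^{k-1}\mathcal P(s)+C\Gamma .$$
Start from $\mathcal P(1/10)\le C$ and iterate until the first scale $s<r$. At that scale $s^{k-1}\mathcal P(s)\le C\Gamma$, so the weak set has measure at most $Cs^k\mathcal P(s)\le Cr\Gamma$.

By (8), a uniform $z$ is weak with probability at most $Crn^{1/k}+1/N\le Crn^{1/k}$. ∎

## C Proof of Theorem 4.2: The Hard Network

The Gram form is additive over rounds, so consider one round with $n$ units. If $n<n_0$, take $W=I$. All claims then hold with suitable constants. For $n\ge n_0$, we choose constants $\eta,K_1,K_2,n_0$ in that order, depending only on $d$.

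**Step 1: Local linear fits.**

Put $h=K_1n^{-1/k}$ and $s_l=2^lh$. Let $l_*$ be the first level with $s_*:=s_{l_*}\ge h^{3/4}$. Take $n_0$ large enough that $s_*\le1/10$.

At each level $0\le l\le l_*$, partition $\mathbb S$ into the Voronoi cells of a fixed maximal $s_l$-separated set. A cell $Q$ lies between the caps of radii $s_l/2$ and $s_l$ about its center $o$. Define
$$m_Q=n\mu(Q),\qquad\Sigma_Q=n\int_Qxx^\top d\mu,\qquad H_Q=\sum_{x_j\in Q}x_jx_j^\top .$$
Integrating over the inner cap gives, for $x\in Q$,
$$w^\top\Sigma_Qw\ge cm_Q\{(o^\top w)^2+s_l^2|P_ow|^2\}\ge cm_Q(x^\top w)^2.$$
Hence $x^\top\Sigma_Q^{-1}x\le C/m_Q$.

Call $Q$ *good* if $(1-\eta)\Sigma_Q\preceq H_Q\preceq(1+\eta)\Sigma_Q$, where $\eta\le1/2$, and *bad* otherwise. We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). If independent positive semidefinite $d\times d$ matrices have norm at most $R$ and their sum has mean $I$, the sum deviates from $I$ by more than $\eta$ with probability at most $2de^{-\eta^2/(3R)}$. It follows that
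$$\mathbb P(Q\text{ is bad})\le2d\,e^{-cm_Q}.\tag{11}$$

Taking traces shows that a good cell contains at most $2m_Q$ units. It also satisfies $|x^\top H_Q^{-1}y|\le C_1/m_Q$ for $x,y\in Q$, with $C_1$ depending only on $d$. For $g\in\mathbb R^n$, define
$$\Pi_Qg(x)=\sum_{x_j\in Q}x^\top H_Q^{-1}x_j\,g_j,\qquad x\in Q .$$
This fit reproduces linear functions, and its coefficients have absolute sum at most $2C_1$.

If some top-level cell is bad, set $W=I$. Those cells have $m_Q\ge cn^{1/4}$, so this has probability at most $Cne^{-cn^{1/4}}$. In Steps 2–4, all top-level cells are good.

**Step 2: Choose each unit's neighborhood.**

Define
$$\xi(x)=\max\Big\{h,\ \max_{l<l_*}\ \max_{Q\text{ bad at level }l}\big(2s_l-\tfrac14\operatorname{dist}(x,Q)\big)\Big\}.$$
This function is $1/4$-Lipschitz and takes values in $[h,s_*]$. Give unit $i$ the level $l_i$ with $s_{l_i}\le\xi(x_i)<2s_{l_i}$, and let $Q_i$ be its cell at that level. The cell $Q_i$ is good, since otherwise $\xi(x_i)\ge2s_{l_i}$.

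Define the matrix $F$ by $(Fg)_i=\Pi_{Q_i}g(x_i)$. Its absolute row sums are at most $2C_1$. For large $K_1$, its entries are at most $1/8$ in absolute value.

If $x_j\in Q_i$, the Lipschitz bound gives $\xi(x_j)\in[s_{l_i}/2,\,5s_{l_i}/2)$. So at most three levels contribute to column $j$, each by at most $2C_1$. The absolute column sums of $F$ are thus at most $6C_1$.

**Step 3: Positive population averages.**

Let $\Pi g$ be the piecewise fit on the top-level cells. For $m=1,\dots,d$, put
$$\Psi_m(g)=\int(2+e_m^\top x)\,\Pi g(x)\,d\mu=\sum_jq_{mj}g_j .$$
On the top-level cell $Q$ containing $x_j$, we have $2+e_m^\top x=(2+e_m^\top x_j)\,x_j^\top x+O(s_*)$. Therefore
$$nq_{mj}=(2+e_m^\top x_j)\,x_j^\top\Sigma_QH_Q^{-1}x_j+O(s_*).$$
Since $-2\eta H_Q\preceq\Sigma_Q-H_Q\preceq2\eta H_Q$,
$$|x_j^\top\Sigma_QH_Q^{-1}x_j-1|\le2\eta\,(x_j^\top H_Qx_j)^{1/2}(x_j^\top H_Q^{-1}x_j)^{1/2}\le2\eta\sqrt{2C_1}.$$
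For small $\eta$ and large $n_0$, it follows that $nq_{mj}\in[1/2,4]$.

**Step 4: The matrix.**

Let $m(i)\in\{1,\dots,d\}$ be congruent to $i$ modulo $d$, and take $K_2=24C_1+2$. Define
$$(Wg)_i=\lambda_i\{g_i-(Fg)_i\}+K_2\Psi_{m(i)}(g),\qquad\lambda_i=\frac{1-K_2q_{m(i)i}}{1-F_{ii}}.$$
For large $n_0$ we have $0<\lambda_i\le2$. The diagonal equals $1$, and the other entries have absolute value at most $1/4+4K_2/n\le1$. Absolute row and column sums are at most $L_0:=2+12C_1+4K_2$. Also $\omega_j\ge K_2/2-12C_1=1$, which proves part 1.

Averaging over fair coins gives
$$\mathbb E_AG_A(v,w)=|WXv|^2+\sum_j|We_j|^2(x_j^\top w)^2 .$$
Always $|We_j|\ge1$. With probability at least $1/2$ the construction succeeds, and then $(WXv)_i=K_2v_{m(i)}/d$. This proves part 2.

**Step 5: Every rule is hidden.**

Let $c_d=\int|e_1^\top x|\,d\mu$ and $v_0=-2dc_d(1,\dots,1)^\top$. Fix $z,w$, and put
$$g(x)=(z^\top w)\,x^\top v_0+\operatorname{sgn}(x^\top z)\,x^\top w .$$
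Identify $g$ with its values at the contexts. By part 1, the quantity to be bounded is $\mathbb E|Wg|^2$. The first term of $g$ is odd and the second is even, so
$$\int(2+e_m^\top x)g\,d\mu=(z^\top w)\big(e_m^\top v_0/d+2c_d\big)=0.\tag{12}$$

Call a cell *cut* if $\operatorname{sgn}(x^\top z)$ is not constant on it. On a good uncut cell, $\Pi_Qg=g$. Cut cells of level $l$ lie in $\mathcal B(z,2s_l)$, so their total measure is at most $Cs_l$. On a good cut cell, the fit reproduces the linear term of $g$, and (2) gives $|g-\Pi_Qg|\le C\|w\|_{z,s_l}$.

By (12), $|\Psi_m(g)|\le Cs_*\|w\|_{z,s_*}$. Since $s_*\le2h^{3/4}$, the population averages contribute at most
$$Cn\{s_*^2|P_zw|^2+s_*^4(z^\top w)^2\}\le Cnh\|w\|_{z,h}^2 .$$

A cell of level $l\ge1$ is used as some $Q_i$ only if a bad cell of some level $l'\ge l-1$ lies within distance $8s_{l'}$ of it. There are at most $C$ candidates at each level $l'$. By (11), the cell is used with probability at most $Ce^{-c2^l}$, a bound that is trivial for $l=0$.

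A used cell has at most $2m_Q$ units. So the local terms contribute, in expectation, at most
$$C\sum_le^{-c2^l}ns_l\|w\|_{z,s_l}^2\le Cnh\|w\|_{z,h}^2\sum_l8^le^{-c2^l}\le Cnh\|w\|_{z,h}^2 .$$
Finally, the event on which we set $W=I$ contributes at most $Cn^2e^{-cn^{1/4}}|w|^2\le Cnh^3|w|^2$. Substituting $h=K_1n^{-1/k}$ proves part 3. ∎

## D Proofs of Corollary 4.3 and the Online Lower Bounds

The law of the contexts and matrices does not depend on $\beta$. For any policy, the Gaussian chain rule therefore gives
$$\operatorname{KL}(\mathbb P_\beta,\mathbb P_{\beta+u})=\tfrac12\mathbb E_\beta G_A(u).\tag{13}$$
We also use the Bretagnolle–Huber inequality, $\int\min(dP,dQ)\ge\frac12e^{-\operatorname{KL}(P,Q)}$.

### D.1 Corollary 4.3

Condition on $(X,W,z)$. If $I_z$ is positive definite, then $\widehat\theta$ is unique and normal with mean $\theta$ and covariance $I_z^{-1}$. In particular $I_z(\widehat\theta-\theta)\sim\chi^2_d$. Apply Theorem 4.1 with $r=\eta n^{-1/k}$ for an arbitrarily small fixed $\eta>0$. This choice is allowed for large $N$, and it gives both upper bounds.

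For a unit vector $w$, the conditional variance of $w^\top\widehat\theta$ is at least $1/I_z(w)$. Theorem 4.2 and Markov's inequality, with $w\perp z$ and with $w=z$, show that both orders are attained.

If $k\le3$ and $T$ is fixed, then (13) stays bounded for $u=(v_0,z)$. The parameters $\beta$ and $\beta+u$ cannot be distinguished consistently. ∎

### D.2 Theorem 4.4, Part 1

Put $\delta=N^{-(1-\alpha)/2}$. Then $N\delta^2=N^\alpha$ and $N\delta^3\le1$, while $J_1\delta^2\le C$ by (6).

Fix $\beta\in\Theta$. Obtain $\beta'$ by turning $\theta$ through an angle $\delta$ in any direction, keeping $b$ fixed. The vector $w=\theta'-\theta$ has $|w|\le2\delta$ and $|\vartheta^\top w|\le\delta^2$. Theorem 4.2 and $J_3\le J_1$ give
$$\mathbb EG_\vartheta(0,w)\le2\,\mathbb EG_\vartheta\big((\vartheta^\top w)v_0,w\big)+CN\delta^4\le C .$$

Suppose $\operatorname{Reg}(\beta)\le N\delta^2$. Each mistake outside $\mathcal B(\vartheta,\delta)$ costs at least $\delta$, so $\mathbb E_\beta|\mathcal M|\le CN\delta$. By (5) and (13),
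$$\operatorname{KL}(\mathbb P_\beta,\mathbb P_{\beta'})\le C+CN\delta^3\le C.$$
The two laws of the history before any round thus have overlap at least $c$.

In the coordinates used for (4), consider the contexts with $\varrho\ge1/2$ and $\phi\in[\delta/3,2\delta/3]$. They have measure at least $c\delta$. On this set, $x^\top\theta$ and $x^\top\theta'$ have opposite signs and absolute values at least $c\delta$. Either action therefore costs $c\delta$ under one of the two parameters.

The current contexts and matrix are independent of the history. Summing over units gives
$$\operatorname{Reg}(\beta)+\operatorname{Reg}(\beta')\ge cN\delta^2 .$$
This also holds if $\operatorname{Reg}(\beta)>N\delta^2$. Draw $\beta\sim\nu$ and choose the direction of turning uniformly. Then $\beta'\sim\nu$, and averaging proves the claim. ∎

### D.3 Theorem 4.5, Part 1

Put $u_\beta=(v_0,\vartheta)$. Since $(x^\top\vartheta)^2\le|x^\top\theta|$ and $\omega_j\ge1$, Theorem 4.2 and (5) give
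$$\mathbb E_\beta G_A(u_\beta)\le C\{J_3+\operatorname{Reg}(\beta)\}.$$
As $|u_\beta|\ge1$, this proves (1).

Let $\varepsilon=c_2(1+J_3+\overline{\operatorname{Reg}})^{-1/2}$ and $\beta'=\beta+\varepsilon u_\beta$. This map translates $b$ by $\varepsilon v_0$ and $|\theta|$ by $\varepsilon$. It therefore moves $\nu$ by at most $C\varepsilon$ in total variation.

With $\beta\sim\nu$, let $P$ and $P'$ be the joint laws of $\beta$ and of data generated under $\beta$ and $\beta'$, respectively. By (13) and Pinsker's inequality, their total variation distance is at most $Cc_2$.

The events $E=\{|\widehat\theta-\theta|<\varepsilon/2\}$ and $E'=\{|\widehat\theta-\theta'|<\varepsilon/2\}$ are disjoint, so
$$1-P(E)\ge P(E')\ge P'(E')-Cc_2\ge P(E)-C\varepsilon-Cc_2 .$$
For small $c_2$, this gives $P(E)\le2/3$. ∎

## E Proof of the Online Upper Bounds

We may assume that $N$ exceeds a constant. Fix $\beta\in\Theta$, and put $\Lambda=C_2\sqrt{\log N}$ with $C_2$ large. Write $\|u\|_V^2=u^\top Vu$. The plan is to show that Algorithm 1 collects, up to logarithms, all the information of the optimal rule.

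**Step 1: Concentration.**

By Theorem 2 of Abbasi-Yadkori, Pál and Szepesvári (2011), with probability at least $1-N^{-2}$,
$$\|\widehat\beta_t-\beta\|_{V_t}\le|\beta|+\sqrt{\log\det V_t+4\log N}\le\Lambda/2\quad\text{for all }t\le T.\tag{14}$$

Let $\kappa_t(x)$ be the probability, given the past, that a unit of round $t$ with context $x$ makes a mistake. It does not depend on $W_t$, because $\operatorname{sgn}\omega_j$ multiplies both the chosen and the optimal action. Let $\mathcal M_t$ be the set of mistakes through round $t$, and put
$$U_t(w)=\sum_{s\le t}N_s\!\int\!\kappa_s(1-\kappa_s)(x^\top w)^2d\mu,\qquad\bar U_t(w)=\sum_{s\le t}N_s\!\int\!\kappa_s(x^\top w)^2d\mu .$$

**Lemma E.1.** With probability at least $1-N^{-2}$, for all $t\le T$ and $u=(v,w)$,
$$U_t(w)\le C\Lambda^2\|u\|_{V_t}^2,\qquad\sum_{j\in\mathcal M_t}(x_j^\top w)^2\le2\bar U_t(w)+C\Lambda^2|u|^2.\tag{15}$$

*Proof.* We use Theorem 3 of Maurey (1991), rescaled to $[-1,1]$. If $A$ has independent coordinates in $[-1,1]$ and $f$ is convex, then
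$$\mathbb E\exp\Big(\inf_a\{f(a)+|A-a|^2/16\}\Big)\cdot\mathbb Ee^{-f(A)}\le1.$$

Fix a unit vector $u$, and condition on the past and on $(X_s,W_s)$. The vector $\widetilde X_su$ is an affine function of $A_s$ whose linear part has norm at most $L$. For $f=|\widetilde X_su|^2/(16L^2)$, the infimum above is therefore at least $f(A_s)/2$. Jensen's inequality gives $\mathbb Ee^{-f}\le e^{-\mathbb Ef/2}$.

The actions are conditionally independent, and every column of $W_s$ has norm at least one. Hence
$$\mathbb E|\widetilde X_su|^2\ge4\sum_{j\text{ in round }s}\kappa_s(x_j)\{1-\kappa_s(x_j)\}(x_j^\top w)^2 .$$
Now average over the i.i.d. contexts, using $e^{-y}\le1-y/2$ on $[0,1]$. It follows that
$$\exp\Big(\Big\{U_t(w)-\sum_{s\le t}|\widetilde X_su|^2\Big\}\Big/(16L^2)\Big)$$
is a supermartingale.

Given the past, the pairs formed by a context and its mistake indicator are i.i.d. within a round. Since $e^y\le1+2y$ on $[0,1]$, the process $\exp\{\sum_{j\in\mathcal M_t}(x_j^\top w)^2-2\bar U_t(w)\}$ is also a supermartingale.

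Apply Ville's inequality and a union bound over an $N^{-1}$-net of unit vectors. With probability at least $1-N^{-2}$, both exponents are at most $C\log N$ on the net, for all $t$. All the quadratic forms have norm at most $CN$, so this extends to every unit vector. Homogeneity and $V_t\succeq I$ give (15). ∎

Let $\mathcal E$ be the event that (14) and (15) hold. Steps 2 and 3 take place on $\mathcal E$.

**Step 2: Mistakes are comparable to randomization.**

The burn-in gives $U_{T_0}(w)\ge B|w|^2/(4d)$. Since $B\ge\log^3N$ and $N$ is large, for $t\ge T_0$,
$$|w|\le C\Lambda B^{-1/2}\|u\|_{V_t}\le\|u\|_{V_t}/(20\Lambda).\tag{16}$$
Define the nonincreasing sequence
$$\delta_t=\max\{|P_\vartheta w|:\|u\|_{V_t}\le1\},$$
and let $u_*=(v_*,w_*)$ attain the maximum.

Call a draw in round $t+1$ *typical* if $\|\widetilde\beta-\beta\|_{V_t}\le\Lambda$. By (14) and the Gaussian tail bound, a draw is typical with probability at least $1-N^{-2}$.

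A typical draw has $|\widetilde\theta-\theta|\le1/20$ and $|P_\vartheta\widetilde\theta|\le\Lambda\delta_t$, so its direction is within $2\Lambda\delta_t$ of $\vartheta$. Hence $\kappa_{t+1}\le N^{-2}$ outside $\mathcal B(\vartheta,2\Lambda\delta_t)$. By (2),
$$\int\kappa_{t+1}|x^\top\theta|\,d\mu\le C\Lambda^2\delta_t^2+2N^{-2},\tag{17}$$
$$\int\kappa_{t+1}(x^\top w)^2d\mu\le C\Lambda^3\delta_t\|w\|_{\vartheta,\delta_t}^2+N^{-2}|w|^2.\tag{18}$$

Let $z$ and $y$ be the directions of two independent draws. Then
$$2\kappa_{t+1}(x)\{1-\kappa_{t+1}(x)\}=\mathbb P\{x\in\mathcal V(z,y)\}.$$
Fix a typical first draw. We have $\|P_z-P_\vartheta\|_{\rm op}\le4\Lambda\delta_t$. With (16), this gives $|P_zw_*|\ge\delta_t/2$. With $\delta_t|w|\le\|w\|_{z,\delta_t}$, it also gives $\|w\|_{\vartheta,\delta_t}\le C\Lambda\|w\|_{z,\delta_t}$ for every $w$.

Put $e=P_zw_*/|P_zw_*|$. For the second draw, $e^\top\widetilde\theta$ is normal with variance
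$$\max_{\|u\|_{V_t}\le1}(e^\top w)^2\ge\delta_t^2/4.$$
So with probability at least $1/4$, that draw is typical and $|e^\top\widetilde\theta|\ge\delta_t/2$. Since $e\perp z$ and $|\widetilde\theta|\le3$, the angle between $z$ and $y$ is then at least $\delta_t/6$. By (4),
$$\int\kappa_{t+1}(1-\kappa_{t+1})(x^\top w)^2d\mu\ge c\Lambda^{-2}\delta_t\|w\|_{\vartheta,\delta_t}^2.\tag{19}$$

**Step 3: Two sources of information.**

Sum (19) over rounds, using the monotonicity of $\delta_t$ and $\kappa_s=1/2$ during the burn-in. This gives $U_t(w)\ge c\Lambda^{-2}\bar N_t\delta_t|P_\vartheta w|^2$. Taking $u=u_*$ in (15), we obtain
$$\bar N_t\delta_t^3\le C\Lambda^4.\tag{20}$$

Next, (18) and (19) give $\bar U_t(w)\le C\Lambda^5U_t(w)+|w|^2$. Let $G_{\vartheta,t}$ be the Gram form of $\pi_\vartheta$ on the first $t$ rounds. By (5) and (15),
$$G_{\vartheta,t}(u)\le2\|u\|_{V_t}^2+8L^2\sum_{j\in\mathcal M_t}(x_j^\top w)^2\le C\Lambda^7\|u\|_{V_t}^2.\tag{21}$$

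**Step 4: Theorem 4.4, part 2.**

Now let $\beta\sim\nu$, so that $\vartheta$ is uniform and independent of $(X,W)$. For $t\ge T_0$, put
$$Y_t=\mathbf 1_{\mathcal E}\,\bar N_t\delta_t^2/(C_3\Lambda^7),$$
with $C_3$ large. By (20), $Y_t\le\bar N_t^{1/3}$.

If the event of Theorem 4.1 holds for the first $t$ rounds at $z=\vartheta$, then (21) at $u_*$ gives $Y_t\le1/r$. The theorem applies to every $r\ge\bar N_t^{-1/3}$, because $\bar N_t\ge B$ is large. Hence
$$\mathbb P(Y_t>y)\le Cn^{1/k}/y\qquad\text{for }1\le y\le\bar N_t^{1/3}.$$
Integrating gives
$$\mathbb EY_t\le\min\{N^{1/3},\,Cn^{1/k}\log N\}\le CN^\alpha\log N .$$

The burn-in costs at most $CB$, and the complement of $\mathcal E$ contributes at most $C$. Using $|\omega_j|\le L$, (17) and (6),
$$\overline{\operatorname{Reg}}\le CB+C\Lambda^9\sum_{t=T_0}^{T-1}\frac{N_{t+1}}{\bar N_t}\,\mathbb EY_t\le C\big(B+N^\alpha\log^7N\big).$$

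**Step 5: Theorem 4.5, part 2.**

Take $u=\widehat\beta_T-\beta$. On $\mathcal E$, (14) and (16) give $B|\widehat\theta_T-\theta|^2\le C\Lambda^4$.

Apply Theorem 4.1 with $r=n^{-1/k}/\log N$. With probability at least $1-C/\log N$, its conclusion and $\mathcal E$ both hold, and then (21) gives
$$Nr^3|\widehat\theta_T-\theta|^2\le C\Lambda^9 .$$
Since $Nr^3\ge cN^{1-3\rho/k}/\log^3N$, the two bounds together yield
$$\big(B+N^{1-3\rho/k}\big)\,|\widehat\theta_T-\theta|^2\le C\log^8N .\qquad∎$$
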